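\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathbb{X}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}

\title{A short proof of the characterization of exchangeable\\ measure-valued P\'olya urn sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

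\begin{abstract}
A measure-valued P\'olya urn sequence (MVPS) records the colors drawn from an urn that starts from a finite measure $\theta\nu$ on a complete separable metric space and receives a finite, non-zero, non-negative measure $R_x$ whenever color $x$ is drawn. Sariev and Savov proved that, if the sequence is exchangeable, then the normalized reinforcement is a regular conditional distribution for $\nu$, and the urn is balanced unless the draws are i.i.d. We give a short, self-contained proof in which both conclusions come from the case of equality in one covariance inequality. The proof needs only the first three draws to be exchangeable. Together with a known converse, it shows that an MVPS is exchangeable as soon as its first three terms are. Two terms do not suffice.
\end{abstract}

\section{Introduction}

In P\'olya's two-color urn, each drawn ball goes back together with a new ball of its own color. The probability of a finite string of colors then depends only on how often each color occurs, so the draws are exchangeable. This property is rare. Hill, Lane and Sudderth \cite{HLS} showed that, in a large class of two-color urn processes, it singles out the P\'olya, the i.i.d. and the deterministic schemes.

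Blackwell and MacQueen \cite{BM} carried P\'olya's rule over to a general space of colors $\X$, and the measure-valued urns of \cite{BT,MM} also allow a general reinforcement. The urn starts from a finite measure $\theta\nu$, where $\nu$ is a probability measure, and a draw of color $x$ adds a finite non-zero measure $R_x$. The successive colors form a \emph{measure-valued P\'olya urn sequence} (MVPS). Berti et al.\ \cite{BDLPR} proved that this sequence is exchangeable when $R$ is a regular conditional distribution for $\nu$, and left the converse open. It was settled by the main theorem of Sariev and Savov \cite[Theorem 3.7]{SS}: every exchangeable MVPS satisfies
\begin{equation}\label{eq:intro}
\frac{R_x(\cdot)}{R_x(\X)}=\nu(\cdot\mid\cG)(x)\qquad\text{for $\nu$-a.e. }x,
\end{equation}
for a $\sigma$-algebra $\cG$ that can be taken countably generated on a set of full measure.

The proof in \cite{SS} has two stages. The first, which holds most of the difficulty, shows that the mass $R_x(\X)$ is a.e.\ constant unless the sequence is i.i.d.\ \cite[Theorem 3.2]{SS}. It expands the laws of the first two, three and four draws, and combines the resulting identities between measures over several pages. The second stage constructs $\cG$. Chorbadzhiyska, Sariev and Savov \cite[Corollary 2.7 and Section 3.2]{CSS} later observed that the second stage can be shortened, because an idempotent probability kernel that preserves $\nu$ is a regular conditional distribution. We know of no other proof of the first stage.

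In this note we obtain \eqref{eq:intro} without first reducing to constant mass. Since reinforcement is non-negative, the symmetry of the first two draws $X_1,X_2$ gives an upper bound on $\Cov(g(X_1),g(X_2))$ for every bounded function $g$. The symmetry of the first three draws gives three linear equations, which show that the bound is attained by functions $g$ built from $R$. The conditions for equality then yield both theorems of \cite{SS}. As the fourth draw never enters, the hypothesis is weaker than in \cite{SS}.

Section \ref{sec:model} sets up the model. The results are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}. Section \ref{sec:discussion} compares the argument with the earlier ones and names the standard devices it borrows.

\section{The model}\label{sec:model}

\subsection{Preliminaries}

Throughout, $\X$ is a complete separable metric space with Borel $\sigma$-algebra $\cX$, and $\cX_0$ is a countable algebra that generates $\cX$. All functions are real-valued and measurable. A \emph{kernel} $Q$ on $\X$ is a family $(Q_x)_{x\in\X}$ of non-negative measures such that $x\mapsto Q_x(B)$ is measurable for each $B\in\cX$. We write $Qu(x)=\int u\,dQ_x$, $\nu(u)=\int u\,d\nu$ and $s\wedge t=\min(s,t)$.

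Fix a probability measure $\nu$ on $\X$. We call a function $u$ \emph{centered} if it is bounded and $\nu(u)=0$. A kernel $Q$ of probability measures is a \emph{regular conditional distribution} (r.c.d.) for $\nu$ given a $\sigma$-algebra $\cG\subseteq\cX$ if, for each $B\in\cX$, the function $x\mapsto Q_x(B)$ is $\cG$-measurable and
\[
\int_AQ_x(B)\,\nu(dx)=\nu(A\cap B)\qquad\text{for all }A\in\cG.
\]
A finite or infinite sequence of random variables is \emph{exchangeable} if permuting finitely many of its terms does not change its law.

\subsection{Measure-valued P\'olya urn sequences}

Let $\theta>0$, and let $R$ be a kernel whose mass $f(x):=R_x(\X)$ satisfies $0<f(x)<\infty$ for all $x$. These are the standing assumptions of \cite{SS}; in particular, $f$ need not be integrable. A sequence $(X_n)_{n\ge1}$ is an MVPS$(\theta,\nu,R)$ if $X_1\sim\nu$ and, for $n\geq1$,
\begin{equation}\label{eq:pred}
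\Prob(X_{n+1}\in\cdot\mid X_1,\ldots,X_n)=\frac{\theta\nu(\cdot)+\sum_{i=1}^nR_{X_i}(\cdot)}{\theta+\sum_{i=1}^nf(X_i)}\qquad\text{a.s.}
\end{equation}
It is \emph{balanced} if $f$ is $\nu$-a.e.\ constant.

Let $K_x:=R_x/f(x)$ be the normalized reinforcement. The law of $X_2$ given $X_1=x$ is
\begin{equation}\label{eq:P}
P_x:=\frac{\theta\nu+R_x}{\theta+f(x)}=\bigl(1-w(x)\bigr)\nu+w(x)K_x,\qquad\text{where}\quad w:=\frac{f}{\theta+f}.
\end{equation}
Thus $0<w<1$, and the MVPS is balanced exactly when $w$ is $\nu$-a.e.\ constant. Finally, we put
\[
\beta:=\nu\Bigl(\frac{w}{1+w}\Bigr)\qquad\text{and}\qquad\Lambda(dx,dy):=\nu(dx)K_x(dy).
\]

\section{Main results}\label{sec:results}

In the statements below, $(X_n)_{n\geq1}$ is an MVPS$(\theta,\nu,R)$ as in Section \ref{sec:model}.

\subsection{Covariances}

We start with an inequality that comes from two draws and an identity that comes from three.

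\begin{proposition}\label{prop:ineq}
If $(X_1,X_2)$ is exchangeable, then every bounded function $g$ satisfies
\begin{equation}\label{eq:ineq}
\Cov\bigl(g(X_1),g(X_2)\bigr)\le\beta\,\nu\bigl((1+w)g^2\bigr).
\end{equation}
If equality holds and $\nu(g^2)>0$, then the MVPS is balanced and $g(x)=g(y)$ for $\Lambda$-a.e.\ $(x,y)$.
\end{proposition}

\begin{proposition}\label{prop:id}
If $(X_1,X_2,X_3)$ is exchangeable, then all centered functions $u,v$ satisfy
\begin{equation}\label{eq:id}
\nu\Bigl(\frac{Pu\cdot Pv}{1+w}\Bigr)=\beta\,\E\bigl[u(X_1)v(X_2)\bigr].
\end{equation}
\end{proposition}

The link between the two is that, by \eqref{eq:id}, every function $g=Pu/(1+w)$ with $u$ centered gives equality in \eqref{eq:ineq}.

\subsection{Representation of the reinforcement}

The following sufficient condition for exchangeability is known. We use it only in Corollary \ref{cor:three}.

\begin{theorem}[Berti et al.\ {\cite[Theorem 7]{BDLPR}}]\label{thm:converse}
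If $R$ is a r.c.d.\ for $\nu$ given a sub-$\sigma$-algebra of $\cX$, then $(X_n)_{n\geq1}$ is exchangeable.
\end{theorem}

The next statement contains the main theorem of \cite{SS}, as well as the theorem on balance from which it was derived there.

\begin{theorem}\label{thm:main}
Suppose that $(X_n)_{n\geq1}$ is exchangeable, or only that $(X_1,X_2,X_3)$ is. Then
\begin{enumerate}
\item[(i)] the MVPS is balanced or i.i.d.;
\item[(ii)] the kernel $K_x=R_x/R_x(\X)$ is a r.c.d.\ for $\nu$ given a countably generated $\sigma$-algebra $\cG\subseteq\cX$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem 3.7 of \cite{SS} asserts \eqref{eq:intro} with $\cG$ \emph{countably generated under $\nu$}, which means that the trace of $\cG$ on some $C\in\cG$ with $\nu(C)=1$ is countably generated. Part (ii) gives this with $C=\X$.
\end{remark}

\begin{corollary}\label{cor:three}
The sequence $(X_n)_{n\geq1}$ is exchangeable if and only if $(X_1,X_2,X_3)$ is.
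\end{corollary}

For balanced urns, the corollary is contained in \cite[Theorem 7]{BDLPR} and its proof. For unbalanced urns, \cite[Section 2.2]{SS} calls on the further condition that $(X_3,X_4)$ be exchangeable given $(X_1,X_2)$, which therefore turns out to be redundant. The number three cannot be lowered.

\begin{example}
Take $\X=\{0,1\}$, $\theta=2$, $\nu$ uniform, $R_0=\delta_0$ and $R_1=\delta_0+3\delta_1$. Then
\[
\Prob(X_1=0,X_2=1)=\frac12\cdot\frac13=\frac12\cdot\frac26=\Prob(X_1=1,X_2=0),
\]
so $(X_1,X_2)$ is exchangeable. The sequence is neither balanced nor i.i.d. Moreover, the only r.c.d.s for $\nu$ are $x\mapsto\nu$ and $x\mapsto\delta_x$, and $K$ is neither of them. Hence both parts of Theorem \ref{thm:main} fail.
\end{example}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:ineq}]
By \eqref{eq:P}, the law of $(X_1,X_2)$ is
\begin{equation}\label{eq:M}
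M(dx,dy)=\bigl(1-w(x)\bigr)\nu(dx)\nu(dy)+w(x)\Lambda(dx,dy).
\end{equation}
It is bounded below by $(1-w(x))\nu(dx)\nu(dy)$ and, being symmetric, also by $(1-w(y))\nu(dx)\nu(dy)$. Using the first bound where $w(x)\le w(y)$ and the second elsewhere, we see that
\[
N(dx,dy):=M(dx,dy)-\bigl(1-w(x)\wedge w(y)\bigr)\nu(dx)\nu(dy)
\]
is a non-negative measure. Both of its marginals have the $\nu$-density $\ell(x):=\int w(x)\wedge w(y)\,\nu(dy)$. Since $w(x)\wedge w(y)=\int_0^1\ind_{\{w(x)>t\}}\ind_{\{w(y)>t\}}\,dt$, we get
\begin{equation}\label{eq:squares}
\begin{aligned}
\Cov\bigl(g(X_1),g(X_2)\bigr)
&=\int g(x)g(y)\,dN-\iint g(x)g(y)\bigl(w(x)\wedge w(y)\bigr)\nu(dx)\nu(dy)\\
&=\nu(\ell g^2)-\frac12\int\bigl(g(x)-g(y)\bigr)^2dN-\int_0^1\bigl[\nu(g\ind_{\{w>t\}})\bigr]^2dt\;\le\;\nu(\ell g^2).
\end{aligned}
\end{equation}

For $s,t>0$, the number $(1+s)\frac{t}{1+t}=\frac{t}{1+t}\,s+\frac{1}{1+t}\,t$ is an average of $s$ and $t$ with positive weights. It is therefore at least $s\wedge t$, and strictly larger if $s\ne t$. Taking $s=w(x)$, $t=w(y)$ and integrating with respect to $\nu(dy)$ gives
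\begin{equation}\label{eq:ell}
\ell(x)\le\beta\bigl(1+w(x)\bigr),
\end{equation}
with strict inequality at every $x$ unless $w$ is $\nu$-a.e.\ constant. Now \eqref{eq:ineq} follows from \eqref{eq:squares} and \eqref{eq:ell}.

Suppose that equality holds in \eqref{eq:ineq} and $\nu(g^2)>0$. Then \eqref{eq:ell} cannot be strict everywhere, so $w$ is $\nu$-a.e.\ equal to a constant $c>0$, and $N=c\Lambda$ by \eqref{eq:M}. Equality in \eqref{eq:squares} then forces $g(x)=g(y)$ for $\Lambda$-a.e.\ $(x,y)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:id}]
We may assume that $fu$ and $fv$ are bounded. Indeed, let $F_n:=\{f\le n\}$. For large $n$, the functions $\bigl(u-\nu(u\ind_{F_n})/\nu(F_n)\bigr)\ind_{F_n}$ are well defined, centered and uniformly bounded, and they converge pointwise to $u$. The same applies to $v$, and \eqref{eq:id} passes to the limit by bounded convergence.

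Put $u_1:=u$, $u_2:=v$, $u_3:=1/(\theta+2f)$ and, for $\{i,j,k\}=\{1,2,3\}$,
\[
U:=u_1(X_1)u_2(X_2)u_3(X_3),\qquad s_i:=\nu\bigl((\theta+f)\,u_i\cdot Pu_j\cdot Pu_k\bigr).
\]
Each $fu_i$ is bounded, so all the expectations below are finite. The triple $(X_i,X_j,X_k)$ has the law of $(X_1,X_2,X_3)$. Hence, by \eqref{eq:pred} and \eqref{eq:P}, almost surely
\begin{multline*}
\bigl(\theta+f(X_i)+f(X_j)\bigr)\,\E\bigl[u_k(X_k)\mid X_i,X_j\bigr]\\
=\bigl(\theta+f(X_i)\bigr)Pu_k(X_i)+\bigl(\theta+f(X_j)\bigr)Pu_k(X_j)-\theta\nu(u_k).
\end{multline*}
Multiply by $u_i(X_i)u_j(X_j)$ and take expectations. The first term on the right gives $s_i$, by conditioning on $X_i$, and the second gives $s_j$, by conditioning on $X_j$. As $\nu(u_1)=\nu(u_2)=0$, we obtain
\begin{align*}
\E\bigl[(\theta+f(X_2)+f(X_3))\,U\bigr]&=s_2+s_3,\\
\E\bigl[(\theta+f(X_1)+f(X_3))\,U\bigr]&=s_1+s_3,\\
\E\bigl[(\theta+f(X_1)+f(X_2))\,U\bigr]&=s_1+s_2-\theta\nu(u_3)\,\E\bigl[u(X_1)v(X_2)\bigr].
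\end{align*}
Add the first two equations and subtract the third. The left-hand side becomes $\E[(\theta+2f(X_3))U]$, which equals $\E[u(X_1)v(X_2)]$ by the choice of $u_3$. Therefore
\[
\nu(1-\theta u_3)\,\E\bigl[u(X_1)v(X_2)\bigr]=2s_3.
\]
This is \eqref{eq:id}, because $1-\theta u_3=2w/(1+w)$ and $(\theta+f)u_3=1/(1+w)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $B\in\cX$, let
\[
u:=\ind_B-\nu(B),\qquad g(x):=\frac{Pu(x)}{1+w(x)}=\frac{w(x)}{1+w(x)}\bigl(K_x(B)-\nu(B)\bigr),\qquad v:=g-\nu(g).
\]
Then
\[
\Cov\bigl(g(X_1),g(X_2)\bigr)=\nu(g\cdot Pv)=\beta\,\E\bigl[u(X_1)v(X_2)\bigr]=\beta\,\nu(v\cdot Pu)=\beta\,\nu\bigl((1+w)g^2\bigr),
\]
where the second equality is \eqref{eq:id}, the third swaps $X_1$ and $X_2$, and the last uses $\nu(Pu)=\E[u(X_2)]=0$. So $g$ gives equality in \eqref{eq:ineq}, whatever the set $B$.

(i) Suppose that the MVPS is not balanced. By Proposition \ref{prop:ineq}, $g=0$ $\nu$-a.e., that is, $K_x(B)=\nu(B)$ for $\nu$-a.e.\ $x$. Letting $B$ run through $\cX_0$, we get $K_x=\nu$ for $\nu$-a.e.\ $x$. If $X_1,\ldots,X_n$ each have law $\nu$, then $R_{X_i}=f(X_i)\nu$ a.s.\ for $i\le n$, and the right-hand side of \eqref{eq:pred} equals $\nu$. By induction, the sequence is i.i.d.

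(ii) Both marginals of $\Lambda$ equal $\nu$. This follows from \eqref{eq:M} in the balanced case, and otherwise $\Lambda=\nu\times\nu$ by the proof of (i). We claim that, for every $B\in\cX$,
\begin{equation}\label{eq:inv}
K_x(B)=K_y(B)\qquad\text{for $\Lambda$-a.e. }(x,y).
\end{equation}
If $\nu(g^2)=0$, both sides equal $\nu(B)$ for $\Lambda$-a.e.\ $(x,y)$. If $\nu(g^2)>0$, Proposition \ref{prop:ineq} gives $w(x)=w(y)$ and $g(x)=g(y)$ for $\Lambda$-a.e.\ $(x,y)$, and \eqref{eq:inv} follows from the formula for $g$.

Let $\cG$ be generated by the countably many sets $\{x:K_x(B)\le r\}$ with $B\in\cX_0$ and $r\in\mathbb{Q}$. By the monotone class theorem, $x\mapsto K_x(B)$ is $\cG$-measurable for every $B\in\cX$. The sets $A\in\cX$ such that $\ind_A(x)=\ind_A(y)$ for $\Lambda$-a.e.\ $(x,y)$ form a $\sigma$-algebra, which contains the generators of $\cG$ by \eqref{eq:inv}. Hence, for all $A\in\cG$ and $B\in\cX$,
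\[
\int_AK_x(B)\,\nu(dx)=\Lambda(A\times B)=\Lambda\bigl(\X\times(A\cap B)\bigr)=\nu(A\cap B).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:three}]
Only sufficiency needs proof, and we may assume that the sequence is not i.i.d. By Theorem \ref{thm:main}, $K$ is a r.c.d.\ for $\nu$, and there is $m>0$ with $R_x=mK_x$ for $\nu$-a.e.\ $x$. Since $\int K_x(\cdot)\,\nu(dx)=\nu$, induction in \eqref{eq:pred} shows that $X_n\sim\nu$, and hence $R_{X_n}=mK_{X_n}$ a.s., for every $n$. The sequence is thus an MVPS$(\theta/m,\nu,K)$, and Theorem \ref{thm:converse} applies.
\end{proof}

\section{Discussion}\label{sec:discussion}

What makes an unbalanced urn hard to handle is the random denominator $\theta+f(X_1)+f(X_2)$ in \eqref{eq:pred}. In \cite{SS} the denominators are cleared by cross-multiplication, and the products that arise are separated with the help of a fourth draw and a case analysis on the level sets of $f$. Here the denominators of the three pairs are combined linearly into $\theta+2f(X_3)$, which involves a single draw and is cancelled by a test function. The sign condition $R\geq0$ then takes the place of the remaining algebra.

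For a balanced urn and centered functions, \eqref{eq:id} reads $\nu(Ku\cdot Kv)=\nu(u\cdot Kv)$ and \eqref{eq:ineq} reads $\nu(g\cdot Kg)\le\nu(g^2)$. The argument then reduces to the classical fact that a Markov projection is a conditional expectation, whose relevance was pointed out in \cite[Remark 2.9]{CSS}. The new point is that both relations have weighted forms that hold without balance and are compatible only for balanced or i.i.d.\ sequences.

The other ingredients are familiar. Adding two symmetric equations and subtracting the third is the manipulation behind the formula for the Christoffel symbols. The two subtracted terms in \eqref{eq:squares} are the Dirichlet form of a symmetric measure and the quadratic form of the Brownian covariance $s\wedge t$. The passage from \eqref{eq:inv} to a conditional distribution is in substance the closing step of \cite{SS}, carried out with the $\sigma$-algebra generated by the kernel, as in \cite{BDLPR,CSS}.

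\end{document}
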